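# Limits of Dynamical Condensation in Switching Diffusion: Sharp Edge Conditions and a BBP Transition without a Condensate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Brownian particle whose diffusivity is redrawn at Poisson times from a bounded law $W$ can realize a ballistic displacement through one long interval between switches. Guéneau, Schorlepp, Majumdar and Schehr derived this condensation for $W\sim C\varepsilon^\nu$, where $\varepsilon=D_{\max}-D$, and tied it to a Baik–Ben Arous–Péché (BBP) transition. We determine how far this link extends. For an arbitrary bounded law, we give a necessary and sufficient condition for the single-run condensate in each of the two condensed phases. If $W\le C\varepsilon^\nu$ with $\nu>1$, the bound $W\ge\exp[-o(\varepsilon^{1-\nu})]$ suffices in the coexistence phase, and it is optimal. With $O$ in place of $o$, the condensate can break into Poisson–Dirichlet pieces along a sequence of times. If the exponent is multiplied by any diverging factor, it can disappear along a sequence of times, although the BBP transition stays first order. In the saturated phase the optimal bound is doubly exponential. Finally, in the $M$-state model behind the BBP calculation, with a power-law edge and $\nu>1$, the coexistence condensate at time $t$ is a single run when $M\gg t^2$, splits when $M\asymp t^2$, and is absent when $M\ll t^2$.

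## 1 Introduction

A linear branch in a rate function is usually read as the coexistence of a fluid and a condensate. For regular heavy tails, the condensate is one exceptional term in a sum. This is familiar from mass transport models [4], run-and-tumble particles [5] and the theory of big jumps [6]. The rate function, however, cannot tell one exceptional term from several, and irregular weights can destroy the single condensate in random allocation models [7, 8].

Switching diffusion has a spectral description as well. Its generating function evolves under a diagonal matrix with a rank-one perturbation [1, 9], whose top eigenvalue undergoes a BBP transition [3]. For power-law edges, Ref. [1] found that the resulting selection of large diffusivities comes with a single macroscopic run, and read both as one mechanism. Selection concerns how much time is spent near $D_{\max}$, whereas condensation concerns how many visits make up that time.

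In this paper, we find exactly when the two go together. We construct monotone densities for which they do not, and we bound from below the matrix size needed for a condensate.

### 1.1 Definition of the model

The position obeys $\dot x=\sqrt{2D(t)}\,\eta(t)$ with $x(0)=0$, where $\eta$ is white noise. The diffusivity is drawn from $W$ at time zero and redrawn independently at rate $r$. We set $r=D_{\max}=1$ and call $\varepsilon=1-D\in[0,1)$ the *deficit*. Its law $w$ is any probability measure with $0$ in its support. We also write $w$ for its density, if it has one.

The switching times cut $[0,t]$ into $N$ *runs*, with durations $\tau_i$ and deficits $\varepsilon_i$. Given this history, $x(t)$ is Gaussian with variance $2A$, where $A=\sum_i(1-\varepsilon_i)\tau_i$. Conditioned on $x(t)=yt$ with $y>0$, the history therefore has the law

$$
\mathbb P_t\propto g(A)\,d\tau_1\cdots d\tau_{N-1}\prod_{i=1}^N w(d\varepsilon_i),\qquad g(A)=A^{-1/2}e^{-y^2t^2/(4A)}, \tag{1}
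$$

on $N\ge1$, $\sum_i\tau_i=t$. Averages under $\mathbb P_t$ are written $\langle\cdot\rangle$. Limits of random variables are in probability unless stated otherwise, and "whp" means with probability tending to one.

### 1.2 Summary of Ref. [1]: BBP transition and single-run condensate

Let $J_k=\int\varepsilon^{-k}w(d\varepsilon)$. The transition exists when $J_1<\infty$ and is first order when $J_2<\infty$. Its critical bias, its eigenvector overlap and the two critical velocities are [1, 2]

$$
q_c=\sqrt{J_1},\qquad \chi_c=J_1^2/J_2,\qquad y_+=2q_c,\qquad y_-=y_+-2\chi_c/q_c . \tag{2}
$$

By the *coexistence phase* we mean $J_2<\infty$ and $y_-<y<y_+$. There we set

$$
\theta=\frac{y-y_-}{y_+-y_-},\qquad n_*=(1-\theta)\chi_c=q_c^2\,(1-y/y_+). \tag{3}
$$

By the *saturated phase* we mean $J_1<\infty$ and $y>y_+$. For $w\sim C\varepsilon^\nu$, Ref. [1] obtains the following behavior of the longest run as $t\to\infty$:

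- **(C)** In the coexistence phase, $\tau_{\max}/t\to\theta$.
- **(S)** In the saturated phase, $t-\tau_{\max}$ is tight.

The BBP transition itself is derived there by replacing $W$ with $M$ equally likely values, and taking $t\to\infty$ before $M\to\infty$.

### 1.3 Outline and summary of main results

Sec. 2 derives an exact identity for moving time between two runs. It leads to three results, summarized for the coexistence phase in Table 1.

**Result 1: exact criterion (Secs. 3 and 4).** Define

$$
K(s)=\int e^{-s\varepsilon}w(d\varepsilon),\qquad k_p(s)=s^pK(s)/J_{p+1},\quad p=0,1. \tag{4}
$$

The probability density $k_p$ is called *subexponential* if $(k_p*k_p)(T)\sim2k_p(T)$ as $T\to\infty$ [10].

(a) In the coexistence phase, for every $w$, the fraction of time spent at deficits at most $\delta$ tends to $\theta$ as $t\to\infty$ and then $\delta\to0$.

(b) At any $y$ in the coexistence phase, (C) holds if and only if $k_1$ is subexponential.

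(c) At any $y$ in the saturated phase, (S) holds if and only if $k_0$ is subexponential.

**Result 2: sharp conditions on the edge (Sec. 5).** Consider densities with $w(\varepsilon)\le C\varepsilon^\nu$ for some $C$. In (a)–(c), let $\nu>1$, let $y$ be any velocity in the coexistence phase, and put

$$
\ell(\varepsilon)=\varepsilon^{\nu-1}\log\frac1{w(\varepsilon)} . \tag{5}
$$

(a) If $\ell\to0$ as $\varepsilon\to0$, then (C) holds. If $\limsup\ell<\infty$, the fraction of time in runs longer than $\delta t$ still tends to $\theta$ as $t\to\infty$ and then $\delta\to0$.

(b) For every $c>0$ there is a nondecreasing such density with $\limsup\ell\le c$ for which (C) fails. For each $y$ and each small enough $\alpha>0$, the ranked durations divided by $\theta t$ converge in law, along a sequence of times, to the Poisson–Dirichlet distribution PD($\alpha$).

(c) For every function $\Omega(\varepsilon)\to\infty$ there is a nondecreasing such density, with $\ell\le\Omega$ near $0$, for which every $\alpha>0$ occurs in this way. Along a further sequence of times, $\tau_{\max}/t\to0$.

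(d) Let $\nu>0$. If $\varepsilon^\nu\log\log(1/w)\to0$, then (S) holds. For every $c>0$ there is a nondecreasing such density with $\limsup\varepsilon^\nu\log\log(1/w)\le c$ for which (S) fails at every $y>y_+$.

**Result 3: lower bound on the number of diffusivities (Sec. 6).** For any $M$ equally likely diffusivities and all $t,y>0$,

$$
\Big\langle (N+1)\sum_i\tau_i^3\Big\rangle\le 6Mt^2 . \tag{6}
$$

Now draw the $M$ values independently from a density $w\sim C\varepsilon^\nu$ with $\nu>1$, and take $y$ in its coexistence phase. Let $M,t\to\infty$ with $t^2/M\to\kappa$. The following limits hold in probability over the draw.

- If $\kappa=0$, then $\tau_{\max}/t\to\theta$.
- If $\kappa=\infty$, then $\tau_{\max}/t\to0$.
- If $0<\kappa<\infty$, the time $\theta t$ is asymptotically shared by $m$ runs, in proportions uniform on the simplex. With $I_1$ the modified Bessel function,

$$
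\mathbb P(m)=\frac{1}{\sqrt\beta\,I_1(2\sqrt\beta)}\,\frac{\beta^m}{m!\,(m-1)!},\qquad m\ge1,\qquad \beta=\kappa\chi_c\theta(1-\theta). \tag{7}
$$

**Table 1.** How the selected time $\theta t$ is divided among runs, under the assumptions of Results 2 and 3.

| Diffusivity law | Division of the selected time |
|---|---|
| $\ell\to0$ (includes the power laws of Ref. [1]) | one run |
| $\ell$ bounded near $0$ | macroscopic runs, possibly PD($\alpha$) along a sequence |
| $\ell$ allowed to diverge, however slowly | possibly no macroscopic run along a sequence |
| $M\gg t^2$ states | one run |
| $M\asymp t^2$ states | finitely many runs, Eq. (7) |
| $M\ll t^2$ states | no macroscopic run |

**Relation to earlier work.** The closest result is due to Kim [8], for zero-range measures whose rates decrease to zero. By merging and splitting sites, Kim proves an exact mass-weighted convolution criterion for a single condensate. That work also contains an example with no macroscopic site along a subsequence, and one with a limit law of the form (7). It has one constraint, and its condensate carries all the mass. Here the condensate coexists with an extensive fluid, and the endpoint couples all runs through $g(A)$. Result 2 also locates the failure sharply in terms of the size of $W$.

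Poisson–Dirichlet limits for weights of order $1/(nL)$, where $L$ is the system size, were obtained from split–merge identities in Ref. [11]. A threshold at weights of order $L^{-2}$, analogous to $M\asymp t^2$, appears in Ref. [12]. Temporal domains near a finite-size first-order transition are discussed in Ref. [13]. Our proofs do not rely on these results.

## 2 Exchange of time between two runs

Fix $a\in(0,y^2/4)$. Since $(\log g)'=y^2t^2/(4A^2)-1/(2A)$, for large $t$ we have

$$
a\le(\log g)'(A)\le \frac{y^2t^2}{4A^2},\qquad 0<A\le t . \tag{8}
$$

**Exchange identity.** For every $F\ge0$,

$$
\Big\langle\frac1N\sum_{i\ne j}F(\tau_i,\varepsilon_i;\tau_j,\varepsilon_j)\Big\rangle
=\Big\langle\sum_j\int w(d\varepsilon)\int_0^{\tau_j}\!ds\;F(s,\varepsilon;\tau_j-s,\varepsilon_j)\,\frac{g\big(A-s(\varepsilon-\varepsilon_j)\big)}{g(A)}\Big\rangle . \tag{9}
$$

To see this, delete run $i$ and add its duration $s$ to run $j$. The old history is determined by the new one, the lengthened run, the pair $(s,\varepsilon)$ and the position $i$. The Jacobian is one, and the $N$ positions cancel the factor $1/N$. The function $F$ may also depend on the collection of the remaining runs. In particular, a factor $N$ inside $F$ becomes $N+1$ on the right.

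**Law of one deficit.** Let $w_T(d\varepsilon)=e^{-T\varepsilon}w(d\varepsilon)/K(T)$ and $A_j=A-(1-\varepsilon_j)\tau_j$. Given everything except $\varepsilon_j$, its law is proportional to $g(A_j+(1-\varepsilon)\tau_j)\,w(d\varepsilon)$.

By (8), this law has a nonincreasing density relative to $w_{a\tau_j}$. If $A_j\ge a_0t$, it has a nondecreasing density relative to $w_{bt}$, where $b=y^2/(4a_0^2)$. For nondecreasing $f$, Chebyshev's association inequality gives

$$
\langle f(\varepsilon_j)\mid\text{rest}\rangle\le\int f\,dw_{a\tau_j},\qquad
\langle f(\varepsilon_j)\mid\text{rest}\rangle\ge\int f\,dw_{bt}\quad\text{if }A_j\ge a_0t . \tag{10}
$$

We shall often merge into a run of least deficit. To allow for ties, let

$$
p_j=\frac{\mathbf 1\{\varepsilon_j=\varepsilon_{\min}\}}{\#\{k:\varepsilon_k=\varepsilon_{\min}\}},\qquad \sum_jp_j=1 .
$$

Inserting a run of deficit $\varepsilon$ never increases $p_j$. It leaves $p_j$ unchanged if $\varepsilon>\varepsilon_j$, and makes it zero if $\varepsilon<\varepsilon_j$.

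## 3 The fluid component and diffusivity selection

This section concerns the coexistence phase. For use in Sec. 6, the deficits may be drawn from a $t$-dependent law $\hat w$, provided that $\hat w\to w$ weakly and $\int\varepsilon^{-2}d\hat w\to J_2$. We write $\hat K$ for its Laplace transform. The integrals $\int_B^\infty s\hat K(s)\,ds$ then converge to those of $K$, because the integrals over $(0,B)$ and $(0,\infty)$ do.

### 3.1 Microscopic runs

A critical fluid run has the law $\pi(d\tau,d\varepsilon)=e^{-q_c^2\varepsilon\tau}d\tau\,w(d\varepsilon)$, with mean duration $1/\chi_c$. Appendix A proves that

$$
\frac At\to\frac y{y_+},\qquad \frac Nt\to n_*,\qquad \frac1t\sum_if(\tau_i,\varepsilon_i)\to n_*\,\pi(f) \tag{11}
$$

for every $\pi$-a.e. continuous $f$ with $|f|\le\text{const}\cdot(1+\varepsilon\tau)$.

Take $f=\tau\mathbf 1\{\varepsilon>\delta\}$, with $\delta$ not an atom of $w$. Since $n_*/\chi_c=1-\theta$, this proves Result 1(a).

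Let $S_B$ be the total duration of the runs longer than $B$. The choices $f=\tau\mathbf 1\{\tau\le B\}$ and $f=\varepsilon\tau\mathbf 1\{\tau>B\}$ give

$$
S_B/t\to\theta_B,\quad\text{where }\theta_B\downarrow\theta\text{ as }B\to\infty,\qquad\qquad \max_i\varepsilon_i\tau_i=o(t). \tag{12}
$$

Given the history, the run displacements are increments of a Brownian bridge. Hence $\Delta x_i=yt(1-\varepsilon_i)\tau_i/A+O(\sqrt t)=y_+\tau_i+o(t)$, uniformly in $i$. Statements about macroscopic durations in this phase therefore carry over to displacements.

### 3.2 Long runs away from the least deficit

Appendix A also provides a constant $L$, depending only on $w$ and $y$, such that for $z=z_t\to0$,

$$
\frac{zt}{\log t}\to\infty\ \text{ and }\ \hat w([0,z])\ge e^{-zt}\quad\Longrightarrow\quad\varepsilon_{\min}\le Lz\ \text{ whp}. \tag{13}
$$

Let $R_{B,\delta}$ be the total duration of the runs with $B<\tau_i\le\delta t$ and $\varepsilon_i>\varepsilon_{\min}$. Apply (9) with $F=p_j\tau_i\mathbf 1\{B<\tau_i\le\delta t,\ \varepsilon_i>\varepsilon_j,\ \varepsilon_j\le Lz\}$. By (8), the ratio of the $g$'s is at most $e^{-as(\varepsilon-\varepsilon_j)}$. If $\varepsilon>2Lz$, this is at most $e^{-as\varepsilon/2}$. Thus

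$$
\Big\langle \frac{R_{B,\delta}}N;\ \varepsilon_{\min}\le Lz\Big\rangle\le\int_B^\infty s\hat K(as/2)\,ds+\sup_{\varepsilon'}\int_{(\varepsilon',2Lz]}\hat w(d\varepsilon)\int_0^{\delta t}s\,e^{-as(\varepsilon-\varepsilon')}ds , \tag{14}
$$

where $\varepsilon'$ ranges over the support of $\hat w$. The first term vanishes as $t\to\infty$ and then $B\to\infty$.

## 4 Exact criterion for a single condensate

### 4.1 Subexponentiality in terms of the edge

Define

$$
\Lambda(s,\varepsilon')=\int e^{-s(\varepsilon-\varepsilon')_+}w(d\varepsilon),\qquad \Lambda_T(s)=\int\Lambda(s,\varepsilon')\,w_T(d\varepsilon'),\qquad \Theta^p_B(T)=\int_B^Ts^p\Lambda_T(s)\,ds .
$$

Integrals from $B$ to a smaller upper limit are taken to be zero. The function $\Lambda$ is nonincreasing in $s$ and nondecreasing in $\varepsilon'$. We claim that, if $J_{p+1}<\infty$,

$$
k_p\text{ subexponential}\iff\lim_{B\to\infty}\limsup_{T\to\infty}\Theta^p_B(T)=0\iff\lim_{B\to\infty}\sup_T\Theta^p_B(T)=0 . \tag{15}
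$$

The second equivalence holds because $\Theta^p_B(T)$ decreases in $B$ and vanishes for $T\le B$. For the first, write

$$
\frac{(k_p*k_p)(T)}{2k_p(T)}=\frac1{J_{p+1}}\int_0^{T/2}s^p\Big(1-\frac sT\Big)^p\,\frac{K(s)K(T-s)}{K(T)}\,ds .
$$

Since $w_T$ concentrates at $0$, we have $K(T-s)/K(T)\to1$ uniformly for bounded $s$. So $k_p$ is subexponential exactly when the range $B<s<T/2$ contributes nothing as $T\to\infty$ and then $B\to\infty$. For $s\le T/2$,

$$
\Lambda_T(s)\le\frac{K(s)K(T-s)}{K(T)}\le2\iint_{\varepsilon\ge\varepsilon'}e^{-s(\varepsilon-\varepsilon')}w(d\varepsilon)\,w_T(d\varepsilon')\le2\Lambda_T(s). \tag{16}
$$

Indeed, the ratio equals the same double integral over all pairs. Exchanging $\varepsilon$ and $\varepsilon'$ in $e^{-s\varepsilon-(T-s)\varepsilon'}$ shows that the region $\varepsilon<\varepsilon'$ contributes no more than the region $\varepsilon>\varepsilon'$.

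Finally, monotonicity in $s$ and a change of scale give

$$
\int_B^{\delta T}s^p\Lambda_T(s)\,ds\ge\delta^{p+1}\,\Theta^p_{B/\delta}(T),\qquad0<\delta\le1 . \tag{17}
$$

Equations (16) and (17), with $\delta=1/2$, prove (15).

### 4.2 Coexistence phase

We measure fragmentation by

$$
X_B=\frac1{Nt}\sum_{i\ne j}\tau_i\tau_j\,\mathbf 1\{\tau_i,\tau_j>B\}.
$$

**Sufficiency.** At the cost of a factor $2$, restrict the sum to $\varepsilon_i\ge\varepsilon_j$. Equations (8)–(10) give

$$
\langle X_B\rangle\le\frac2t\Big\langle\sum_j\tau_j\int_B^{\tau_j}s\,\Lambda(as,\varepsilon_j)\,ds\Big\rangle\le\frac2{a^2}\sup_T\Theta^1_{aB}(T).
$$

If $k_1$ is subexponential, this vanishes as $B\to\infty$. We also have $S_B(S_B-\tau_{\max})\le NtX_B$ and $\tau_{\max}\le\max(B,S_B)$. Together with (11) and (12), these imply (C).

**Necessity.** Assume (C) and put $X_B'=X_B\mathbf 1\{N>n_*t/2\}$, which is at most $2/n_*$. Whp $NtX_B\le S_B^2-\tau_{\max}^2$, so

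$$
\limsup_{t\to\infty}\,\langle X_B'\rangle\le(\theta_B^2-\theta^2)/n_* . \tag{18}
$$

Moreover, $(A-\tau_{\max})/t\to(1-\theta)y_-/y_+$. This limit is positive because $J_1<J_2$, and we call it $2a_0$.

Set $\delta=\theta/3$. Whp some run $j$ satisfies $\tau_j\ge2\delta t$, $A_j\ge a_0t$ and $N\ge n_*t/2$. These conditions do not involve $\varepsilon_j$. Under them, both arguments of $g$ in (9) exceed $a_0t$, so their ratio is at least $e^{-bs(\varepsilon-\varepsilon_j)_+}$. Keep only $B<s<\delta t$ in (9), and use (10) and (17):

$$
\langle X_B'\rangle\ge(1-o(1))\,\delta\int_B^{\delta t}s\,\Lambda_{bt}(bs)\,ds\ge(1-o(1))\,\frac{\delta^3}{b^2}\,\Theta^1_{bB/\delta}(bt).
$$

The right side of (18) vanishes as $B\to\infty$. By (15), $k_1$ is subexponential. This proves Result 1(b).

### 4.3 Saturated phase

Now choose $J_1<a'<a<y^2/4$. For every $\delta>0$,

$$
\langle N+1;\ A\le(1-\delta)t\rangle\to0 . \tag{19}
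$$

Indeed, on this event (8) gives $g(A)\le g(t)e^{-(a-a')\delta t}\prod_ie^{-a'\varepsilon_i\tau_i}$. The weighted integral of the product is at most $\sum_N(N+1)(J_1/a')^{N-1}<\infty$. The histories with $N=1$ alone have weight at least $w([0,z])\,g(t)e^{-y^2zt}$ for any $z\le1/2$. Taking $z$ small proves (19).

**Sufficiency.** Choose a run $j^*$ with probabilities $p_j$. Equation (9) with $F=Np_j\mathbf 1\{\tau_i\in I\}$ gives

$$
\big\langle\#\{i\ne j^*:\tau_i\in I\}\big\rangle\le\Big\langle(N+1)\sum_jp_j\int_{I\cap(0,\tau_j)}\Lambda(as,\varepsilon_j)\,ds\Big\rangle . \tag{20}
$$

The factor $p_j$ is nonincreasing in $\varepsilon_j$, so reweighting by it preserves the upper bound in (10). For $I=(B,\infty)$, the right side is thus at most $\eta_B\langle N+1\rangle$, where $\eta_B=a^{-1}\sup_T\Theta^0_{aB}(T)$. For $I=(0,B]$, use $\Lambda(s,\varepsilon')\le e^{s\varepsilon'}K(s)$ and (19). Adding the two cases gives

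$$
\langle N\rangle-1\le\big(\eta_B+e^{aB\delta}J_1/a\big)\langle N+1\rangle+o(1).
$$

If $k_0$ is subexponential, the bracket is below one for large $B$ and then small $\delta$. Since $\langle N\rangle$ is finite at each $t$, it stays bounded. For every $B$, the case $I=(B,\infty)$ now shows that $t-\tau_{j^*}\le NB$ with probability $1-O(\eta_B)$. This proves (S).

**Necessity.** Assume (S), and put $b=4y^2$, which bounds $(\log g)'$ on $[t/4,t]$. For some $B_0$, the event $\{t-\tau_{\max}\le B_0,\ A\ge t/2\}$ has probability at least $1/2$ at large $t$. On it, $g(A)\le e^{bB_0}g((1-\varepsilon_j)t)$, where $j$ is the longest run. Its weight is therefore at most $e^{bB_0}\sum_NNB_0^{N-1}/(N-1)!$ times that of $\{N=1\}$. With (19), we obtain $\mathbb P_t(N=1,\ \varepsilon_1\le1/2)\ge c_0>0$.

Given this last event, $\varepsilon_1$ stochastically dominates $w_{bt}$ conditioned on $[0,1/2]$, as in (10). This conditioning removes an exponentially small mass. Equation (9) with $F=\mathbf 1\{N=2\}\mathbf 1\{\tau_i,\tau_j>B\}$ now gives

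$$
\mathbb P_t(t-\tau_{\max}>B)\ge c_0\int_B^{t/4}\Lambda_{bt}(bs)\,ds-o(1)\ge\frac{c_0}{4b}\,\Theta^0_{4bB}(bt)-o(1).
$$

By (15), $k_0$ is subexponential. This proves Result 1(c).

## 5 Sharp conditions on the edge

### 5.1 Coexistence phase: densities that condense

Let $w\le C\varepsilon^\nu$ with $\nu>1$, and let $c=\limsup\ell<\infty$. Take $z=\lambda t^{-1/\nu}$ with $\lambda^\nu>2^{\nu-1}c$. Since $z^{1-\nu}=\lambda^{-\nu}zt$, for large $t$ we have

$$
w([z/2,z])\ge\tfrac z2\exp\big[-(c+o(1))\,2^{\nu-1}z^{1-\nu}\big]\ge e^{-zt}.
$$

Hence (13) applies. The density is at most $C(2Lz)^\nu$ on $[0,2Lz]$, so the second term of (14) is at most

$$
C(2L\lambda)^\nu\,\delta/a . \tag{21}
$$

Almost surely, only one run has the least deficit.

If $c=0$, take $\delta=1$ and let $\lambda\to0$, $B\to\infty$. That run then carries all of $S_B$ up to an arbitrarily small fraction of $t$, and (12) gives (C).

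If $c>0$, fix $\lambda$ and use $0\le S_B-S_{\delta t}\le R_{B,\delta}+\delta t$. Then $S_{\delta t}/t\to\theta$ as $t\to\infty$ and then $\delta\to0$. This proves Result 2(a).

### 5.2 Coexistence phase: a staircase that breaks the condensate

Given a sequence with $z_{k+1}\le z_k/2$, define

$$
w(\varepsilon)=\begin{cases}C\varepsilon^\nu,& z_0<\varepsilon<1,\\ Cz_k^\nu,& z_k<\varepsilon\le z_{k-1},\quad k\ge1,\end{cases} \tag{22}
$$

where $C>1$ normalizes $w$. This density is nondecreasing and at most $C\varepsilon^\nu$. For $\nu>1$, its BBP transition is therefore first order. We choose

$$
z_{k+1}^\nu=\exp\big(-c_kz_k^{1-\nu}\big),
$$

with $c_k=c$ for Result 2(b), and $c_k=\inf_{\varepsilon\le z_k}\Omega(\varepsilon)$ for Result 2(c). The condition $z_{k+1}\le z_k/2$ holds if $z_0$ is small. On $(z_{k+1},z_k]$ we have $\ell\le c_k$, as required.

The drop at $z_k$ is so deep that it acts as a hard edge for a long time. Fix $\alpha$ and define the observation times by

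$$
0<\alpha<\frac{Cn_*}{2q_c^4}\lim_kc_k,\qquad z=z_k,\qquad h=Cz^\nu,\qquad t=\frac{\alpha q_c^2}{n_*h}. \tag{23}
$$

All limits below are as $k\to\infty$. Note that $zt=\alpha q_c^2z^{1-\nu}/(Cn_*)\asymp t^{1-1/\nu}$.

**No run lies beyond the drop.** Fix a small $\eta>0$. By (11) and (12), whp every run satisfies $|A_j+\tau_j-yt/y_+|\le\eta t$. This condition does not involve $\varepsilon_j$. Under it, $(\log g)'\le2q_c^2$ as $\varepsilon_j$ ranges over $[0,z+1/t]$. The conditional probability that $\varepsilon_j\le z$ is thus at most

$$
\frac{w([0,z])}{w((z,z+1/t])}\,e^{2q_c^2(zt+1)}\le\frac{Ct}h\exp\big[-c_kz^{1-\nu}+2q_c^2(zt+1)\big].
$$

By (23), this is $o(1/t)$. Whp there are $O(t)$ runs, so whp all deficits exceed $z$.

**Law of the macroscopic runs.** Fix $\delta>0$ and call a run *large* if it is longer than $\delta t$. Condition on all large runs having deficits above $z$. This changes $\mathbb P_t$ by $o(1)$ in total variation.

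Condition also on the ordered list of the $n$ other runs. This fixes $S=S_{\delta t}$, and it fixes the value $A_*$ that $A$ would take if every large run had deficit $z$. There are at most $1/\delta$ large runs, so (11) and (12) give $n/t\to n_*$ and $A_*/t\to y/y_+$.

Suppose $S>0$, and substitute $v_i=(\varepsilon_i-z)\tau_i$. On the simplex $\sum_i\tau_i=S$, the weight of $m$ large runs is

$$
\binom{n+m}{m}\int_{v_i>0}g\Big(A_*-\sum_iv_i\Big)\prod_{i=1}^m w\Big(z+\frac{v_i}{\tau_i}\Big)\frac{dv_i}{\tau_i}.
$$

The ratio $g(A_*-v)/g(A_*)$ tends to $e^{-q_c^2v}$ and is at most $e^{-av}$. Since $z\delta t\to\infty$, the ratio $w(z+v/\tau_i)/h$ tends to one and is eventually at most $(1+v)^\nu$. Also $nh/q_c^2\to\alpha$. By dominated convergence, uniformly in $m\le1/\delta$ and in the durations, the weight is

$$
(1+o(1))\,g(A_*)\,\frac{\alpha^m}{m!}\prod_{i=1}^m\frac1{\tau_i}. \tag{24}
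$$

**Results.** In units of $\delta t$, Eq. (24) is the law $\mu_x$ of Appendix B with $x=S/(\delta t)$. Its normalized ranked parts converge to PD($\alpha$) as $x\to\infty$.

It remains to show that $S/t\to\theta$ as $k\to\infty$ and then $\delta\to0$. We have $w([0,2z])\ge hz\ge e^{-2zt}$ for large $k$, so (13) applies with $2z$ in place of $z$. Since $2z=\lambda t^{-1/\nu}$ for a constant $\lambda$, the bound (21) and the argument after it apply, also when $c_k\to\infty$.

All other runs are at most $\delta t$ long. Letting $\delta\to0$ therefore proves convergence to PD($\alpha$), and hence Result 2(b).

If $c_k\to\infty$, then (23) allows every $\alpha>0$. The expected sum of squared parts of PD($\alpha$) is $1/(1+\alpha)$. A diagonal sequence with $\alpha\to\infty$ thus has $\tau_{\max}/t\to0$. This proves Result 2(c).

### 5.3 Saturated phase

Suppose that $w\le C\varepsilon^\nu$ with $\nu>0$, and that $\varepsilon^\nu\log\log(1/w)\to0$. Take $z=\lambda(\log T)^{-1/\nu}$ with $\lambda>0$. Then $w([0,z])\ge\exp(-T^{o(1)})$, and so

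$$
w_T((2z,1))\le e^{-zT}/w([0,z])=o(1/T).
$$

For $\varepsilon'\le2z$, split the inner integral in (16) at $\varepsilon=4z$. It is at most $K(s/2)+C(4z)^\nu/s$. For $B\ge1$, this gives

$$
\int_B^{T/2}\frac{K(s)K(T-s)}{K(T)}\,ds\le2\int_B^\infty K(s/2)\,ds+2C(4\lambda)^\nu+o(1).
$$

Since $\lambda$ is arbitrary, $k_0$ is subexponential and (S) holds.

For the converse, use (22) with $z_{k+1}^\nu=e^{-T_k}$, where $T_k=\exp(cz_k^{-\nu})$ and $z_0$ is small. Then $\limsup\varepsilon^\nu\log\log(1/w)\le c$. Write $T=T_k$, $z=z_k$ and $h=Cz^\nu$. Comparison with the interval $(z,z+1/T]$ gives

$$
w_T([0,z])\le(CT/h)\,e^{-T+zT+1}\to0 .
$$

For $\varepsilon'>z$ and $s\ge1/z$, the interval $(z,z+1/s]$ gives $\Lambda(s,\varepsilon')\ge h/(3s)$. Hence, for every fixed $B$,

$$
\Theta^0_B(T)\ge(1-o(1))\,\frac h3\log(zT)\longrightarrow\frac{Cc}3>0 .
$$

By (15) and Result 1(c), (S) fails at every $y>y_+$. This proves Result 2(d).

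## 6 Finitely many diffusivities

### 6.1 A sum rule

Let $\hat w$ be the empirical law of $M$ deficits. Exchanging time between runs of equal deficit does not change $A$. Equation (9) with $F=N\tau_i\tau_j\mathbf 1\{\varepsilon_i=\varepsilon_j\}$ therefore reads

$$
\Big\langle\sum_{i\ne j}\tau_i\tau_j\mathbf 1\{\varepsilon_i=\varepsilon_j\}\Big\rangle=\frac16\Big\langle(N+1)\sum_j\hat w(\{\varepsilon_j\})\,\tau_j^3\Big\rangle .
$$

The left side is at most $t^2$, and every atom has mass at least $1/M$. This proves (6). In particular, there is no macroscopic run at any $y$ when $t\to\infty$ at fixed $M$.

Now draw the deficits from $w\sim C\varepsilon^\nu$ with $\nu>1$. The assumptions of Sec. 3 hold by the law of large numbers. Properties of the draw that hold with probability tending to one may be assumed throughout, by passing to subsequences. Since $N/t\to n_*$, Eq. (6) gives

$$
\mathbb P_t(\tau_{\max}\ge\delta t)\le\frac{12M}{n_*\delta^3t^2}+o(1).
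$$

This settles $\kappa=\infty$. Diffusivity selection still holds there, by Sec. 3.1.

### 6.2 One state carries the selected time

Let $\kappa<\infty$, and set

$$
z=\frac{(\log t)^2}{\min(t,\,M^{1/(\nu+1)})} .
$$

Then $z\to0$ and $Mz^{\nu+1}\to\infty$. By Chebyshev's inequality, both $\hat w([0,z])$ and $\hat w([0,2Lz])$ are of order $z^{\nu+1}$. Hence (13) applies. We show that the second term of (14) vanishes for $\delta=1$.

- If $M\ge t^{\nu+1}$, this term is at most $t^2\hat w([0,2Lz])=t^{1-\nu+o(1)}$.
- Otherwise, $z=M^{-1/(\nu+1)+o(1)}$. Fix $\zeta$ with $1/(\nu+1)<\zeta<1/2$. The expected number of pairs of states in $[0,2Lz]$ closer than $M^{-\zeta}$ is $O(M^{2-\zeta}z^{2\nu+1})=M^{1/(\nu+1)-\zeta+o(1)}\to0$. Without such pairs, the term is at most $a^{-2}M^{2\zeta}\hat w([0,2Lz])=M^{2\zeta-1+o(1)}$.

Let $S$ now be the time spent in the visited state of least deficit. Equations (12) and (14) give $S/t\ge\theta-o(1)$, and show that all runs in other states are $o(t)$. Since $\varepsilon_{\min}\to0$, selection gives the opposite inequality. Thus $S/t\to\theta$.

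### 6.3 Number of visits to the selected state

Condition on $\varepsilon_{\min}$ and on the ordered list of the $n$ runs in other states. This fixes both $S$ and $A$. By (1), the number $m\ge1$ of runs in the selected state has weight exactly

$$
\binom{n+m}{m}\frac1{M^m}\frac{S^{m-1}}{(m-1)!},
$$

and their durations are uniform on the simplex. The ratio of successive weights is

$$
\frac{(n+m+1)S}{M\,m(m+1)}\le\frac{(n+1)S}{Mm}.
$$

Whp $(n+1)S/M$ is bounded, so $m$ is tight and $n/t\to n_*$. The ratio then converges to $\beta/[m(m+1)]$, where $\beta=\kappa n_*\theta$. For $\kappa=0$ we obtain $m=1$ whp. For $\kappa>0$ we obtain (7). This completes Result 3.

## 7 Conclusion and outlook

The BBP overlap fixes the time spent near the largest diffusivity for every law with a first-order transition. That time forms one run exactly when $k_1$ is subexponential. Under a power-law upper bound, the single run tolerates dips of the density down to $\exp[-o(\varepsilon^{1-\nu})]$, and this tolerance cannot be enlarged. Saturation is more robust: the staircase of Result 2(b) fragments the coexistence condensate but satisfies (S).

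In the matrix model, the limits $M\to\infty$ and $t\to\infty$ do not commute at the level of trajectories. The crossover in the coexistence phase lies at $M\asymp t^2$ for every $\nu>1$.

Our examples with a fixed density fail along sequences of times, and we make no claim of failure at all large times. The fluctuations of the condensate for irregular edges also remain to be studied.

## Appendix A: Exponential estimates in the coexistence phase

Here we prove (11) and (13). Put $q^2=\int\varepsilon^{-1}d\hat w$ and $\hat\pi=e^{-q^2\varepsilon\tau}d\tau\,\hat w(d\varepsilon)$. Then $q\to q_c$, and $\hat\pi\to\pi$ weakly with convergence of the mean duration. In particular, $\tau$ is uniformly integrable. Under $\hat\pi$, the variable $q^2\varepsilon\tau$ is exponential with mean one.

Completing the square gives

$$
g(A)=e^{(q^2-qy)t}\,\gamma(A)\prod_ie^{-q^2\varepsilon_i\tau_i},\qquad\gamma(A)=A^{-1/2}e^{-(yt-2qA)^2/(4A)} .
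$$

Let $Z_t$ be the total weight in (1) without the factor $e^{(q^2-qy)t}$.

### A.1 Lower bound on the normalization

Take $n=\lfloor q^2(1-y/2q)\,t\rfloor$ completed runs with law $\hat\pi$. Their total duration is $(1-\theta+o(1))t$, by the weak law of large numbers. By Chebyshev's inequality, with probability at least $1/2$ they fit into $[0,t]$ and satisfy $\sum\varepsilon_i\tau_i=(1-y/2q)t+O(\sqrt t)$.

Fill the remaining time with one run of deficit at most $z$. Then $A=yt/2q+O(\sqrt t+zt)$. For large $t$ and all $z$ below a small constant, this gives

$$
Z_t\ge c_1t^{-1/2}\,\hat w([0,z])\,e^{-C_1zt}. \tag{A1}
$$

In particular, $Z_t\ge e^{-o(t)}$.

### A.2 Law of large numbers

For large $t$, we have $\gamma(A)\le e^{-(yt-2qA)^2/(8t)}$ on $(0,t]$. When $A<1$, half of the exponent absorbs the factor $A^{-1/2}$. For a function $\varphi$ of one run, define

$$
Y_\varphi=\sum_{i<N}\varphi(\tau_i,\varepsilon_i)+q^2\varepsilon_N\tau_N+\frac{(yt-2qA)^2}{8t}.
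$$

Dropping the constraint on the total duration gives $\langle e^{Y_\varphi};N=n+1\rangle\le\hat\pi(e^\varphi)^n/Z_t$.

For $\varphi=1-6\tau$, we have $\hat\pi(e^\varphi)\le e/6<1$ and $Y_\varphi\ge N-1-6t$. Hence $N\le7t$ whp. For any $\varphi$ with $\hat\pi(e^\varphi)\le1$,

$$
\mathbb P_t(Y_\varphi\ge v,\ N\le7t)\le7t\,e^{-v}/Z_t . \tag{A2}
$$

The choice $\varphi=0$ gives $A/t\to y/y_+$ and $\varepsilon_N\tau_N=o(t)$.

For $f$ as in (11), the choice $\varphi=\lambda(f-\hat\pi(f))-C_2\lambda^2$ is admissible for a suitable $C_2$ and all small $|\lambda|$. Take $v=\lambda^2t$, use both signs of $\lambda$, and let $\lambda\to0$. This gives $\sum_i(f(\tau_i,\varepsilon_i)-\hat\pi(f))=o(t)$.

For $f=\varepsilon\tau$, this reads $t-A=N/q^2+o(t)$, so $N/t\to n_*$. Since $\hat\pi(f)\to\pi(f)$, Eq. (11) follows.

### A.3 The least deficit

Under the hypotheses of (13), Eq. (A1) gives $Z_t\ge e^{-(C_1+2)zt}$. Fix $B$ so that $\eta=\int_B^\infty\tau\hat K(q^2\tau/2)\,d\tau\le\theta/28$ for large $t$. Put $\lambda=q^2Lz/2$ and

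$$
\varphi=\lambda\tau\,\mathbf 1\{\tau>B,\ \varepsilon>Lz\}-\lambda\eta .
$$

The inequality $e^x-1\le xe^x$ shows that $\hat\pi(e^\varphi)\le1$.

If $\varepsilon_{\min}>Lz$, $S_B\ge\theta t/2$ and $N\le7t$, then

$$
Y_\varphi\ge\lambda(S_B-7\eta t)\ge Lq^2\theta zt/8 .
$$

The last two of these conditions hold whp. Choosing $L$ with $Lq_c^2\theta/8>C_1+3$, Eq. (A2) proves (13).

## Appendix B: The Poisson–Dirichlet limit

We use a standard size-biasing argument, cf. Ref. [14]. Recall that PD($\alpha$) is the law of the ranked pieces of a unit stick that is broken repeatedly, each time leaving an independent fraction with distribution function $v^\alpha$.

For $x>1$, let $\mu_x$ be the law on sequences $x_1,\dots,x_m>1$ with sum $x$ and weight

$$
\frac{\alpha^m}{m!}\prod_ix_i^{-1}\,dx_1\cdots dx_{m-1}.
$$

Let $U(x)$ be the total weight, with $U=0$ on $[0,1]$, and let $V(x)=1+\int_0^xU$.

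Remove one part, chosen with probability proportional to its size. The size cancels its factor $x_i^{-1}$. Therefore $xU(x)=\alpha V(x-1)$, and the remaining sum $x'$ satisfies

$$
\mathbb P(x'\le u)=V(u)/V(x-1),\qquad0\le u\le x-1 .
$$

Given $x'>0$, the remaining parts have law $\mu_{x'}$.

From $xV'(x)=\alpha V(x-1)$ we get $(\log V)'\le\alpha/x$. Hence $V(x-1)/V(x)\to1$ and $xV'(x)/V(x)\to\alpha$. It follows that $V(vx)/V(x)\to v^\alpha$ for $0<v\le1$. By iteration, the successive size-biased parts divided by $x$ converge to the stick-breaking pieces. These sum to one, so the ranked parts converge to PD($\alpha$).
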